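\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\IF}{\textup{IF}}
\newcommand{\dTV}{d_{\textup{TV}}}
\newcommand{\fc}[1]{f^{comp}_{#1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfi}[thm]{Definition}
\newtheorem{bsp}[thm]{Example}

\title{\textbf{Minimax Robustness of Localized Support Vector Machines with Learned Regions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Localized support vector machines (SVMs) handle large data sets by training one SVM on each of many regions. In practice the regions are learned from the data, so an outlier can move them, but existing robustness guarantees take them as given. This article determines how robust the complete procedure can be. Suppose that a region may hold at most $m$ of the $n$ observations and that the local samples may have total size $(1+\eta)n$. For the usual robust regression losses we minimize the largest effect of one observation over all methods that form regions and weights from the inputs. The optimum is asymptotically exactly $1+1/\min\{\eta,1\}$ times the value for a single SVM on $m$ observations. Without overlap, the effect of one observation does not decay with the sample size at all, and this also holds for decision trees that use the outputs. The optimum is attained by an explicit, universally consistent method. For smooth losses, a smoothed version of it has a bounded influence function at every distribution, the movement of the regions included.
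\end{abstract}

\section{Introduction}

This paper solves a minimax robustness problem for localized versions of support vector machines \citep{cv95,sc08}. Such methods divide the input space into regions, train an SVM on each region, and combine the local predictors by weight functions. Since their purpose is to keep the local samples small, the regions have to follow the data. Common choices are decision trees \citep{chang10} and Voronoi cells \citep{ms16}.

The starting point is the work of \citet{dc18} and \citet{d19}, who bound the maxbias and the influence function of localized SVMs for fixed, possibly overlapping regions. The latter paper concludes that localization costs no robustness. \citet{kc22} go further and compare the predictors built on two different regionalizations. They obtain $L^1$-bounds in terms of the difference between the two, and they point out that no useful bound in the supremum norm is possible in that generality. These results do not say how far an outlier can move the regions, whether some regionalization method makes the whole procedure robust, or which method is best.

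We answer these questions. Let $\Lambda=|L|_1\|k\|_\infty^2/\lambda$, so that replacing one of $m$ observations changes an ordinary SVM by at most $\Lambda/m$. Allow at most $m$ observations per region and $(1+\eta)n$ in all regions together. The main result, Theorem~\ref{main}, states that the smallest achievable worst-case effect of one observation is
\[
(1+o(1))\ \frac{\Lambda}{m}\left(1+\frac{1}{\min\{\eta,1\}}\right).
\]
It holds for symmetric Lipschitz regression losses, and the minimum is taken over all methods that compute regions and weights from the inputs, with no restriction on their shape. Learning the regions thus costs at least a factor of two. Overlap, which is optional in the earlier theory, is necessary for robustness. We also prove lower bounds of the same order for output-dependent methods with convex regions, find the optimal order for classification, and derive the influence function of a complete procedure.

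Several ideas come from elsewhere. The optimal method combines statistically equivalent blocks \citep[Chapter~21]{dgl96} with overlapping cells, as used in spill trees \citep{liu04}. The lower bounds first use Ramsey's theorem to reduce an arbitrary method to one that sees only ranks, as \citet{almm19} do for private learning. The exact constant then comes from a combinatorial inequality, Lemma~\ref{comb}. Minimax problems under stability constraints, without localization, are studied by \citet{clb26}.

Section~\ref{pre} fixes the setting. Section~\ref{sens} contains the minimax theorem and the finite-sample bounds, Section~\ref{infl} treats the influence function and the maxbias, and Section~\ref{sum} gives a summary.

\section{Prerequisites}\label{pre}

\subsection{Support vector machines}

Throughout, $\X$ is a separable metric space and $\Y\subset\R$ is closed. The loss $L:\Y\times\R\to[0,\infty[$ is measurable, and it is convex and Lipschitz continuous in its last argument with smallest constant $|L|_1>0$. Its shifted version is $L^*(y,t)=L(y,t)-L(y,0)$. The kernel $k$ is continuous with $0<\|k\|_\infty:=\sup_x\sqrt{k(x,x)}<\infty$, and $H$ is its reproducing kernel Hilbert space. Recall that $\|f\|_\infty\le\|k\|_\infty\|f\|_H$. For $\lambda>0$ and a distribution $P$ on $\X\times\Y$, the SVM $f_P$ minimizes
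\[
J_P(f)=\int L^*(y,f(x))\,dP(x,y)+\lambda\|f\|_H^2
\]
over $H$. It exists and is unique \citep[Theorems~5 and~6]{cvs09}. We write
\[
\Lambda:=|L|_1\|k\|_\infty^2/\lambda,\qquad \dTV(P,Q):=\sup_A|P(A)-Q(A)|.
\]
The following bounds are well known, see \citet{be02} and \citet{cvs09}.

\begin{prp}\label{basic}
For all $P$ and $Q$ we have $\|k\|_\infty\|f_P\|_H\le\Lambda/2$ and $\|k\|_\infty\|f_P-f_Q\|_H\le\Lambda\,\dTV(P,Q)$.
\end{prp}

\begin{proof}
Strong convexity gives
\begin{equation}\label{sc}
J_P(f)\ge J_P(f_P)+\lambda\|f-f_P\|_H^2 .
\end{equation}
For $f=0$ this yields the first bound. Adding (\ref{sc}) for $(P,f_Q)$ and for $(Q,f_P)$ yields $2\lambda\|f_P-f_Q\|_H^2\le 2\,\dTV(P,Q)\,|L|_1\|f_P-f_Q\|_\infty$, and hence the second.
\end{proof}

All lower bounds use the first of the following assumptions. The exact constant also uses the second.
\begin{itemize}
\item[\textbf{(K)}] There is a non-isolated point $x_0\in\X$ with $k(x_0,x_0)=\|k\|_\infty^2$.
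\item[\textbf{(L)}] $\Y=\R$ and $L(y,t)=\ell(y-t)$ for an even function $\ell$.
\end{itemize}
Gaussian, Laplace and Mat\'ern kernels fulfil \textbf{(K)} on every non-discrete subset of $\R^d$. The logistic, Huber, absolute and $\varepsilon$-insensitive regression losses fulfil \textbf{(L)}. For a non-empty finite family of outputs $y_I=(y_i)_{i\in I}$ define
\[
t(y_I):=\arg\min_{t\in\R}\ \frac1{|I|}\sum_{i\in I}L(y_i,t)+\frac{\lambda t^2}{\|k\|_\infty^2},
\qquad
\Delta:=\sup_{y,y'\in\Y}\big(t(y)-t(y')\big).
\]

\begin{lem}\label{cluster}
Assume \textbf{(K)}.
\begin{itemize}
\item[(a)] If the outputs $y_I$ are fixed, and all inputs and the test point tend to $x_0$, then the prediction of the empirical SVM tends to $t(y_I)$.
\item[(b)] If \textbf{(L)} holds and $\sigma\in\{-1,1\}^I$, then $t(a\sigma)\to\frac{\Lambda}{2|I|}\sum_{i\in I}\sigma_i$ as $a\to\infty$. Moreover, $\Delta=\Lambda$.
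\end{itemize}
\end{lem}

\begin{proof}
If all inputs equal $x_0$, the SVM is a multiple of $k(\cdot,x_0)$ and has the value $t(y_I)$ at $x_0$. As the inputs tend to $x_0$, the objective converges uniformly on bounded subsets of $H$. The minimizers are bounded by Proposition~\ref{basic}, so they converge by (\ref{sc}). This proves (a). The same argument gives the limit in (b), since $L^*(a\sigma_i,t)\to-|L|_1\sigma_it$ uniformly for bounded $t$. Together with $|t(y)|\le\Lambda/2$ it gives $\Delta=\Lambda$.
\end{proof}

\subsection{Localized approaches with learned regions}

A sample $\D=((x_1,y_1),\dots,(x_n,y_n))$ is \emph{tie-free} if its inputs are pairwise distinct. A \emph{regionalization method} is any map that assigns to each tie-free sample finitely many regions $\X_1,\dots,\X_B\subset\X$ and weights $w_b:\X\to[0,1]$ such that
\begin{itemize}
\item[\textbf{(W1)}] $\sum_bw_b=1$,
\item[\textbf{(W2)}] $w_b=0$ outside $\X_b$.
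\end{itemize}
The number $B$ may depend on the sample. Let $I_b=\{i:x_i\in\X_b\}$ and $n_b=|I_b|$. Let $f_b$ be the SVM for the empirical distribution of the observations in $I_b$, with $f_b=0$ if $I_b$ is empty. As in \citet{d19}, the composed predictor is
\[
\fc{\D}(x)=\sum_{b=1}^Bw_b(x)f_b(x).
\]
We use the same $k$ and $\lambda$ in all regions, so that the methods being compared differ only in their regionalization. A method has \emph{capacity} $m$ and \emph{overlap} $\eta\ge0$ if, for every tie-free sample,
\begin{itemize}
\item[\textbf{(R1)}] $n_b\le m$ for all $b$,
\item[\textbf{(R2)}] $\sum_bn_b\le(1+\eta)n$.
\end{itemize}
These conditions describe the computational budget. For instance, the local kernel matrices have at most $(1+\eta)nm$ entries in total. Partitions have $\eta=0$. Ties are excluded because no region can separate equal inputs.

A method is \emph{input-based} if its regions and weights depend only on $x_1,\dots,x_n$. Examples are clusterings of the inputs and $k$-d trees. Decision trees use the outputs too, but their regions are convex.

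\section{Robustness in terms of the sensitivity}\label{sens}

\begin{dfi}
Two samples are \emph{neighbours} if they differ in one observation. The \emph{sensitivity} of a regionalization method is
\[
\beta:=\sup\big\{\|\fc{\D}-\fc{\D'}\|_\infty:\ \D,\D'\text{ tie-free neighbours}\big\}.
\]
By $\beta^*(n,m,\eta)$ we denote the infimum of $\beta$ over all input-based methods with capacity $m$ and overlap $\eta$.
\end{dfi}

The number $n\beta$ is a finite-sample version of the gross-error sensitivity of \citet{h74}, and $|L|_1\beta$ bounds the replace-one uniform stability of \citet{be02}. Under \textbf{(K)} and \textbf{(L)}, a single SVM on $m$ observations has sensitivity exactly $\Lambda/m$, by Proposition~\ref{basic} and Lemma~\ref{cluster}.

\begin{thm}[Minimax sensitivity]\label{main}
Assume \textbf{(K)} and \textbf{(L)}, and fix $\eta>0$. If $m\to\infty$ and $n/m\to\infty$, then
\[
\frac{m}{\Lambda}\,\beta^*(n,m,\eta)\ \longrightarrow\ 1+\frac1{\min\{\eta,1\}} .
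\]
Here $\lambda$ and $k$ may vary arbitrarily with $n$ and $m$.
\end{thm}

The limit does not depend on the dimension of $\X$, and a fixed overlap beyond $\eta=1$ brings no further gain. The proof takes up the next three subsections.

\subsection{An optimal regionalization}\label{upper}

Fix a measurable linear order $\preceq$ on $\X$. One always exists: if $O_1,O_2,\dots$ is a base of the topology, order the points by the value of $\sum_j3^{-j}\mathbf 1_{O_j}$. Let $m<n$, let $h$ be an integer with $1\le h\le m/2$, and put $B=\lceil(n-h)/(m-h)\rceil$. Cover $[0,n]$ by the windows
\[
W_b=[(b-1)(m-h),\ (b-1)(m-h)+m]\quad(b<B),\qquad W_B=[n-m,\ n].
\]
For $1\le b<B$, the \emph{ramp} $[b(m-h),\,b(m-h)+h]$ lies in $W_b\cap W_{b+1}$, and different ramps have disjoint interiors. Let $G_b$ be $0$ to the left of this ramp, $1$ to its right, and linear on it. Put $G_0=1$, $G_B=0$ and $\phi_b=G_{b-1}-G_b$. The $\phi_b$ form a partition of unity on $[0,n]$, and $\phi_b$ vanishes outside $W_b$. For $u\in[0,1]$ define
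\begin{gather*}
s_\D(x,u)=(1-u)\,|\{i:x_i\prec x\}|+u\,|\{i:x_i\preceq x\}|,\\
w_b(x)=\int_0^1\phi_b(s_\D(x,u))\,du,\qquad
\X_b=\{x: s_\D(x,u)\in W_b\text{ for all }u\}.
\end{gather*}
Sort the observations by their inputs, breaking ties by index, and let $I_b$ consist of those whose rank $j$ satisfies $[j-1,j]\subset W_b$. We call this the \emph{window method}. It is defined for all samples. For tie-free samples, $I_b=\{i:x_i\in\X_b\}$, and \textbf{(W1)} and \textbf{(W2)} hold.

The order determines the geometry. The lexicographic order on $\R^d$ gives convex regions. The order in which a Hilbert curve first visits the points of $[0,1]^d$ gives $\sum_b\operatorname{diam}(\X_b)^d\le C_d$, because the curve is H\"older continuous with exponent $1/d$. These regions are on average as small as the cells of a regular grid, up to a constant.

\begin{thm}[Upper bound]\label{ub}
The window method has capacity $m$ and overlap $\frac h{m-h}+\frac mn$. For all neighbours $\D,\D'$, with or without ties,
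\[
\|\fc{\D}-\fc{\D'}\|_\infty\le\Lambda/h .
\]
\end{thm}

\begin{proof}
The first claim follows from $n_b=m$ and $B\le n/(m-h)+1$. Write $\fc{\D}(x)=\int_0^1g_\D(s_\D(x,u),x)\,du$ with
\begin{equation}\label{tele}
g_\D(s,x)=\sum_{b=1}^B\phi_b(s)f_b(x)=f_1(x)+\sum_{b=1}^{B-1}G_b(s)\big(f_{b+1}(x)-f_b(x)\big).
\end{equation}
Consecutive local samples share at least $h$ observations, so $\|f_{b+1}-f_b\|_\infty\le\Lambda(1-h/m)$ by Proposition~\ref{basic}. Hence $g_\D$ is Lipschitz continuous in $s$ with constant $\Lambda(1/h-1/m)$. Also $|s_\D-s_{\D'}|\le1$.

Let $z_1,\dots,z_{n-1}$ be the common observations of $\D$ and $\D'$ in sorted order. In either sample $z_j$ has rank $j$ or $j+1$. The local sample of a window $[a,a+m]$ therefore contains $z_{a+1},\dots,z_{a+m-1}$ in both cases, and $|g_\D-g_{\D'}|\le\Lambda/m$. The two contributions add up to $\Lambda/h$.
\end{proof}

The window method is also a consistent learning method. Unlike in \citet{dc18} and \citet{k24}, no independent sample is set aside for the regions. Let $\mathcal R_P$ be the $L$-risk, $\mathcal R_P^*$ the Bayes risk, and $A(\lambda)=\inf_{g\in H}\big(\mathcal R_P(g)-\mathcal R^*_P+\lambda\|g\|_H^2\big)$.

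\begin{cor}\label{cons}
If $\E_PL(Y,0)<\infty$ and $\D\sim P^n$, then the window method satisfies
\[
\E\,\mathcal R_P(\fc{\D})-\mathcal R_P^*\le 3A(\lambda)+3|L|_1\Lambda/h .
\]
If $H$ is fixed and dense in $L^1(P^\X)$, this tends to zero whenever $\lambda\to0$ and $\lambda h\to\infty$.
\end{cor}

\begin{proof}
Let $e(x,t)=\E[L(Y,t)\mid X=x]-\inf_{t'}\E[L(Y,t')\mid X=x]$. This function is non-negative, and it is convex and $|L|_1$-Lipschitz in $t$. Condition on the inputs, which fixes the sets $I_b$. Exchanging one output with a conditionally independent copy changes $f_b$ by at most $\Lambda/m$. This and the minimizing property of $f_b$ give, for $g\in H$,
\[
\E\Big[\sum_{i\in I_b}e(x_i,f_b(x_i))\ \Big|\ x_1,\dots,x_n\Big]\le\sum_{i\in I_b}e(x_i,g(x_i))+m\lambda\|g\|_H^2+|L|_1\Lambda .
\]
Since $\phi_b\le\mathbf 1_{W_b}$, we have $\sum_{i:x_i=x}w_b(x)\le|\{i\in I_b:x_i=x\}|$ for every $x$. By convexity, $\sum_ie(x_i,\fc{\D}(x_i))\le\sum_b\sum_{i\in I_b}e(x_i,f_b(x_i))$. Each observation lies in at most three local samples, so
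\[
\frac1n\sum_i\E\,e(x_i,\fc{\D}(x_i))\le3A(\lambda)+3|L|_1\Lambda/m .
\]
Exchange the $i$th observation with an independent test observation. By Theorem~\ref{ub}, the expected excess risk exceeds the left-hand side by at most $|L|_1\Lambda/h$. Now use $m\ge2h$. Finally, denseness implies $\inf_{g\in H}\mathcal R_P(g)=\mathcal R_P^*$ \citep[Theorem~5.31]{sc08}, and hence $A(\lambda)\to0$.
\end{proof}

\subsection{Reduction to ranks}\label{ranks}

Assume \textbf{(K)} and let $u_1,u_2,\dots$ be distinct points converging to $x_0$. We order them by their index. A \emph{limit along increasing tuples} is a limit over tuples $v_1<\dots<v_N$ of these points as the index of $v_1$ tends to infinity, uniformly in the other entries. The following form of Ramsey's theorem is standard.

\begin{lem}\label{ramsey}
Finitely many maps from increasing tuples of fixed lengths into compact metric spaces all have limits along increasing tuples, after passing to a subsequence of $(u_j)$.
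\end{lem}

\begin{proof}
For $j=1,2,\dots$, partition the target spaces into finitely many sets of diameter at most $1/j$. By the theorem of \citet{r30}, every infinite set has an infinite subset on whose tuples each map takes values in a single part. Choose these subsets nested and take a diagonal sequence.
\end{proof}

Consider an input-based method with capacity $m$, overlap $\eta$ and sensitivity $\beta$. Apply it to increasing inputs $x_1<\dots<x_n$, so that indices are ranks. Regions with empty $I_b$ have weight zero at all $x_r$ and are discarded. At most $(1+\eta)n$ regions remain. By Lemma~\ref{ramsey} we may assume that the sets $I_b\subset\{1,\dots,n\}$ do not depend on the inputs and that $w_b(x_r)$ has a limit $w_b(r)$. Then
\begin{equation}\label{pattern}
1\le n_b\le m,\quad\sum_bn_b\le(1+\eta)n,\quad w_b(r)\ge0,\quad\sum_bw_b(r)=1,\quad w_b(r)=0\text{ for }r\notin I_b .
\end{equation}
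We call such a system a \emph{pattern}. By Lemma~\ref{cluster}(a), for outputs $y\in\Y^n$ the prediction $\fc{\D}(x_r)$ has the limit
\[
F_y(r)=\sum_bw_b(r)\,t(y_{I_b}).
\]
For ranks $r\le r'$ we write $[r,r']=\{r,\dots,r'\}$.

\begin{lem}\label{move}
For $r\le r'$ and $y,y'\in\Y^n$,
\[
|F_y(r)-F_{y'}(r')|\le\beta\,\big|[r,r']\cup\{i:y_i\ne y_i'\}\big| .
\]
If $r=r'$, the set $[r,r']$ may be omitted.
\end{lem}

\begin{proof}
For $r=r'$, change the outputs one at a time. For $r<r'$, choose points of the sequence with
\[
x_1<\dots<x_{r-1}<x'_r<\dots<x'_{r'}=x_r<x_{r+1}<\dots<x_n .
\]
Start from the sample $((x_i,y_i))_i$ and replace $(x_i,y_i)$ by $(x_i',y_i')$ for $i=r,\dots,r'$, in this order. Then change the remaining outputs. All intermediate samples are increasing, hence tie-free. The point $x_r$ has rank $r$ in the first sample and rank $r'$ in the last. Each replacement changes the prediction at this point by at most $\beta$. Now pass to the limit.
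\end{proof}

For each rank $r$ define a probability vector $K_r$ on $\{1,\dots,n\}$, and for $r<r'$ a cost $c(r,r')$, by
\[
K_r(i)=\sum_bw_b(r)\frac{\mathbf 1_{I_b}(i)}{n_b},\qquad
c(r,r')=1-\sum_{i\notin[r,r']}\min\{K_r(i),K_{r'}(i)\}\ \ge\ \dTV(K_r,K_{r'}).
\]
Assume \textbf{(L)}. Lemma~\ref{cluster}(b) gives $F_{a\sigma}(r)\to\frac\Lambda2\sum_iK_r(i)\sigma_i$ as $a\to\infty$. On $[r,r']$ take $\sigma_i=1$ and $\sigma_i'=-1$. Elsewhere let $\sigma_i=\sigma_i'\in\{-1,1\}$ be a sign of $K_r(i)-K_{r'}(i)$. Then $\sum_i\big(K_r(i)\sigma_i-K_{r'}(i)\sigma'_i\big)=2c(r,r')$, and Lemma~\ref{move} yields
\begin{equation}\label{speed}
c(r,r')\le\delta\,(r'-r+1)\quad\text{for all }r<r',
\end{equation}
with $\delta=\beta/\Lambda$.

\subsection{The exact lower bound}

The \emph{multiplicity} $\mu(i)\ge1$ of a rank $i$ is the number of sets $I_b$ containing it. A rank is \emph{private} if $\mu(i)=1$ and \emph{shared} otherwise. Since $\sum_i(\mu(i)-1)\le\eta n$, at most $\bar\eta n$ ranks are shared, where $\bar\eta=\min\{\eta,1\}$.

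\begin{lem}\label{comb}
Fix $\eta>0$. Consider a sequence of patterns (\ref{pattern}) with $m\to\infty$ and $n/m\to\infty$, and numbers $\delta$ satisfying (\ref{speed}). Then $\liminf m\delta\ge1+1/\bar\eta$.
\end{lem}

The idea is as follows. As $r$ increases, each coordinate $K_r(i)$ has to rise to $1/m$. Essentially, $K_r$ can change only while $r$ passes shared ranks. A shared rank $i$ is paid for a second time when $r$ passes it, because the cost $c$ gives no credit for the ranks being passed. With $q$ shared ranks this suggests $\delta q\ge(n+q)/m$. Steps 1 to 3 below remove the irregularities that arbitrary regions may have, and Step 4 carries out this count.

\begin{proof}
Put $C=1+1/\bar\eta$ and $\rho=1+\eta$. It suffices to treat sequences with $m\delta\le C$. Fix $0<\theta<1/(6\rho)$.

\emph{Step 1: regular ranks.} Let $\chi_b(i)=\mathbf 1_{I_b}(i)/\mu(i)$, so that $\sum_b\chi_b=1$, and let $\bar\chi_b=n_b^{-1}\sum_i\chi_b(i)$. Call $r$ \emph{regular} if $\mu(r)\le1/\theta$ and $\bar\chi_b\ge\theta^2$ for all $b$ with $r\in I_b$. At most $\theta\rho n$ ranks violate the first condition. The number of ranks that satisfy the first and violate the second is at most
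\[
\sum_{b:\,\bar\chi_b<\theta^2}\ \sum_r\chi_b(r)/\theta\le\theta\rho n .
\]
So all but $2\theta\rho n$ ranks are regular.

The \emph{type} of a regular rank $r$ is the set $\{b:w_b(r)\ge\theta^2\}$. The regions of this set contain $r$ and carry weight at least $1-\theta$ at $r$. Consequently,
\begin{equation}\label{type}
K_r(i)\ge(1-\theta)/m\quad\text{if $r$ and $i$ are regular and have the same type.}
\end{equation}

\emph{Step 2: few types in a block.} Cut $\{1,\dots,n\}$ into consecutive blocks of length $N=\lfloor\theta^4m/(2C)\rfloor$, the last one possibly shorter. Note that $N\to\infty$. By (\ref{speed}),
\begin{equation}\label{close}
\dTV(K_r,K_{r'})\le\theta^4/2\quad\text{if $r$ and $r'$ lie in the same block.}
\end{equation}
Let $r_0$ be the first rank of a block. If $b$ belongs to the type of a regular rank $r$ of this block, then $\sum_iK_r(i)\chi_b(i)\ge w_b(r)\bar\chi_b\ge\theta^4$. Hence $\sum_iK_{r_0}(i)\chi_b(i)\ge\theta^4/2$. The latter sums add up to $1$ over all $b$, so there are at most $2\theta^{-4}$ such regions. A block therefore contains at most $\tau:=2^{2\theta^{-4}}$ types.

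\emph{Step 3: plateaus.} Call a region $b$ \emph{solid} if at least $\theta n_b$ of its ranks are private. Suppose that a block contains a private rank $r$ of a solid region $b$. Then $K_r$ is uniform on $I_b$ and gives mass at least $\theta$ to the private ranks of $b$. For $r'\notin I_b$, the vector $K_{r'}$ gives them mass zero. By (\ref{close}) the whole block lies in $I_b$, so all its private ranks belong to $b$. We call the interval from the first to the last private rank of such a block a \emph{plateau}. At both endpoints of the plateau, $K_r$ is the uniform distribution on $I_b$, which is at least $1/m$ on the whole plateau.

Let $q$ be the number of ranks outside all plateaus. Each of them is shared, or is private in a region that is not solid. Thus
\begin{equation}\label{q}
q\le(\bar\eta+\theta\rho)n .
\end{equation}

\emph{Step 4: counting the cost.} Mark the rank $1$ and the endpoints of all plateaus. Removing the plateau, if there is one, from a block leaves at most two intervals. In each of them mark the first and the last regular rank of each type. Let $1=r_1<\dots<r_M$ be the marked ranks. By Step 2,
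\[
M\le(4\tau+3)\lceil n/N\rceil=o(n).
\]
Call $j<M$ \emph{active} if $[r_j,r_{j+1}]$ is not a plateau. For active $j$, the ranks strictly between $r_j$ and $r_{j+1}$ lie outside all plateaus. So (\ref{speed}) gives
\begin{equation}\label{Sup}
\Sigma:=\sum_{j\text{ active}}c(r_j,r_{j+1})\le\delta\,(q+2M).
\end{equation}

To bound $\Sigma$ from below, put $c_j(i)=0$ for inactive $j$, and for active $j$ put
\[
c_j(i)=\begin{cases}K_{r_{j+1}}(i),& i\in[r_j,r_{j+1}],\\ \big(K_{r_{j+1}}(i)-K_{r_j}(i)\big)_+,&\text{otherwise.}\end{cases}
\]
Then $\Sigma=\sum_i\sum_jc_j(i)$. Since $K_{r_{j+1}}=K_{r_j}$ for inactive $j$, we have $c_j(i)\ge\big(K_{r_{j+1}}(i)-K_{r_j}(i)\big)_+$ for all $i$ and $j$. We sum this over $j$ in two cases.

First let $i$ lie in a plateau with left endpoint $r$. The steps up to $r$ give
\[
\sum_jc_j(i)\ge K_r(i)-K_1(i)\ge1/m-K_1(i).
\]
Next let $i$ be regular, unmarked and outside all plateaus. There are marked ranks $r<i<r'$ of the same type as $i$. Let $r_l<i<r_{l+1}$, so that $r\le r_l$ and $r_{l+1}\le r'$. The steps up to $r$ contribute at least $K_r(i)-K_1(i)$. The step $l$ is active and contributes $K_{r_{l+1}}(i)$. The steps from $r_{l+1}$ to $r'$ contribute at least $K_{r'}(i)-K_{r_{l+1}}(i)$. By (\ref{type}),
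\[
\sum_jc_j(i)\ge2(1-\theta)/m-K_1(i).
\]
There are $n-q$ ranks of the first kind and at least $q-M-2\theta\rho n$ of the second. Since $\sum_iK_1(i)=1$,
\[
m\Sigma\ge n-q+2(1-\theta)(q-M-2\theta\rho n)-m\ge n+q-6\theta\rho n-2M-m .
\]
Together with (\ref{Sup}) and (\ref{q}) this yields
\[
m\delta\ge1+\frac{(1-6\theta\rho)n-4M-m}{q+2M}\ge1+\frac{1-6\theta\rho-o(1)}{\bar\eta+\theta\rho+o(1)} .
\]
Take the lower limit and then let $\theta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Every input-based method yields a pattern satisfying (\ref{speed}) with $\delta=\beta/\Lambda$, so Lemma~\ref{comb} gives the lower bound. For the upper bound put $\eta'=\bar\eta-m/n$ and $h=\lfloor m\eta'/(1+\eta')\rfloor$. Eventually $1\le h\le m/2$. By Theorem~\ref{ub} the window method has overlap at most $\bar\eta$, and $m\beta/\Lambda\le m/h\to1+1/\bar\eta$.
\end{proof}

The lower bound needs much less than \textbf{(R1)} and \textbf{(R2)} for all samples. It suffices that every infinite subset of $\X$ contains the inputs of one sample for which both hold. Indeed, colour each increasing $n$-tuple by the set of its arrangements for which they hold. On a monochromatic subsequence this set is non-empty, and Section~\ref{ranks} applies with one such arrangement fixed. This covers methods that learn the regions on a subsample and meet the budget only with high probability. For a randomized method the bound applies to each value of the seed.

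\subsection{Finite samples, partitions and trees}

The next bounds are non-asymptotic and do not need \textbf{(L)}. Part (b) allows the method to use the outputs, and it shows that the effect occurs for typical i.i.d.\ samples.

\begin{thm}[Overlap is necessary]\label{lb}
Assume \textbf{(K)}, and consider a method with capacity $m<n$ and overlap $\eta$.
\begin{itemize}
\item[(a)] If the method is input-based and $\eta<1$, then $\beta\ge\Delta/(2\eta m+2)$.
\item[(b)] Let $\X\subset\R^d$ and all regions be convex, $m\ge4$ and $n\ge16m$. Then $\beta\ge\Delta/(16\eta m+7)$. Moreover, there is a finitely supported $P$ such that, with probability at least $1-5e^{-m/2}$, a sample $\D\sim P^n$ is tie-free and moving one of its inputs changes $\fc{\D}$ by at least $\Delta/(16\eta m+7)$ at some point.
\end{itemize}
\end{thm}

Under \textbf{(L)} all predictions lie in an interval of length $\Delta=\Lambda$. For $\eta=0$, a single observation can therefore move a prediction across half of this range in case (a) and across a seventh of it in case (b), however large $m$ and $n$ are. Under \textbf{(L)} and for $2m/n\le\eta<1$, both bounds are attained up to absolute constants by the window method with the lexicographic order in case (b) and $h=\lfloor\eta m/4\rfloor$, or trivially if this number is zero.

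\begin{proof}
(a) Take the pattern of Section~\ref{ranks}. Let $q_b$ be the number of shared ranks in $I_b$, and let $E=\sum_bn_b-n\le\eta n$. Since $\sum_bq_b\le2E$, some $b$ has
\[
q_b/n_b\le2E/(n+E)\le2\eta/(1+\eta)<1 .
\]
This region has a private rank, and $q_b\le2\eta m$. Choose a private rank $r\in I_b$ and a rank $r'\notin I_b$ with $|r-r'|$ minimal. All ranks strictly between them are shared ranks of $I_b$.

Fix $y_+,y_-\in\Y$. Let $y$ equal $y_+$ on $I_b$, let $y'$ equal $y_+$ on the private ranks of $I_b$, and let both equal $y_-$ elsewhere. Then $F_y(r)=t(y_+)$ and $F_{y'}(r')=t(y_-)$. Lemma~\ref{move} gives $t(y_+)-t(y_-)\le\beta(q_b+2)$.

(b) We may assume $\Delta>0$. Choose $y_\pm$ such that $t_\pm=t(y_\pm)$ satisfy
\begin{equation}\label{tpm}
\frac{t_+-t_-}{16\eta m+6}>\frac{\Delta}{16\eta m+7}.
\end{equation}
Let $(u_j)$ converge monotonically to $x_0$ along a segment. A tie-free sample with inputs from this sequence and outputs $y_\pm$ is described by its sorted inputs $v_1<\dots<v_n$, the outputs $y$ listed by rank, and a permutation $\pi$. A test point from the sequence has \emph{position} $r$ if it equals $v_r$. Otherwise it has position $r+\frac12$, where $r$ is the number of inputs before it.

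Apply Lemma~\ref{ramsey} for all $\pi$, $y$ and positions $p$. Then the sets $I_b$, read as sets of ranks, depend only on $(\pi,y)$, and the prediction has a limit $F(p)=F_{\pi,y}(p)$. By convexity each $I_b$ is an interval.

Let $J=\lfloor n/(4m)\rfloor$, and let $P^\X$ be uniform on the points $u_{3j}$ with $j_0<j\le j_0+JN$. Split these points into $J$ consecutive groups of size $N$, with outputs $y_+$ and $y_-$ in alternation. For large $N$, ties have probability at most $e^{-m/2}$. By Chernoff's bound, a group receives fewer than $2m$ observations with probability at most $e^{-m/2}$. Call a pair of adjacent groups \emph{full} if both receive at least $2m$. By Markov's inequality, with probability at least $1-5e^{-m/2}$ the sample is tie-free and at least $(J-1)/2\ge n/(16m)$ pairs are full. Fix such a sample.

For a full pair consider the ranks $r^-<r^+$ of the $m$th observations of its two groups. The open intervals $]r^-,r^+[$ of different pairs are disjoint, so one of them contains $g\le16\eta m$ shared ranks. We keep this pair. Regions containing $r^-$ or $r^+$ lie within one group, so $\{F(r^-),F(r^+)\}=\{t_-,t_+\}$.

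Call $r^-$, $r^+$ and the private ranks between them \emph{anchors}. A region meeting $[r^-,r^+]$ either has constant outputs or contains the two ranks at the border between the groups. At most two regions of the second kind have private ranks, namely one reaching furthest left and one reaching furthest right. So $F$ takes at most two values other than $t_\pm$ on the anchors. They cut $[t_-,t_+]$ into at most three intervals, each of which is crossed between some two consecutive anchors. Hence there are at most three pairs of consecutive anchors $r<r'$ whose increments $|F(r)-F(r')|$ add up to at least $t_+-t_-$.

Join each such pair by the $r'-r+1$ steps $r\to r+\frac12\to r+\frac32\to\dots\to r'-\frac12\to r'$. There are at most $g+6$ steps in total. So there are a rank $i$ and positions $i-\frac12\le p<p'\le i+\frac12$ with
\[
|F(p)-F(p')|\ge(t_+-t_-)/(16\eta m+6).
\]
Write $v_i=u_{3j}$. Take the test point $u_{3j}$ if $p=i$, and $u_{3j-1}$ otherwise. Moving $v_i$ to a suitable one of $u_{3j-1}$ and $u_{3j-2}$ changes the position of the test point from $p$ to $p'$ and leaves $\pi$ and $y$ unchanged. Since (\ref{tpm}) is strict and the convergence is uniform, the claim follows if $j_0$ is large enough. For $m\ge4$ the probability is positive, which gives the bound on $\beta$.
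\end{proof}

\begin{bsp}
Take a Gaussian kernel on $\R^d$, the logistic regression loss, $n=10^6$ and $m=3000$. Every input-based partition has $\beta\ge1/(2\lambda)$, and every decision tree of this capacity has $\beta\ge1/(7\lambda)$. The window method with $h=1000$ trains $500$ local SVMs instead of at least $334$, and it has $\beta\le1/(1000\lambda)$.
\end{bsp}

In classification the predictions can be clipped, and a much smaller overlap is enough.

\begin{cor}[Hinge loss]\label{hinge}
Let $\Y=\{-1,1\}$, let $L$ be the hinge loss, and assume \textbf{(K)} with $\|k\|_\infty=1$ and $\lambda\le1/2$. Clip each local SVM to $[-1,1]$ before combining. If $2m/n\le\eta<1$, then
\[
\frac14\,\omega\le\beta^*(n,m,\eta)\le16\,\omega,\qquad
\omega=\min\Big\{1,\ \frac1m\Big(\frac1\lambda+\frac1\eta\Big)\Big\}.
\]
\end{cor}

\begin{proof}
Put $h=\lfloor\eta m/4\rfloor$. If $h=0$, use any partition of capacity $m$ and $\beta\le2$. Otherwise the window method has overlap at most $\eta/3+\eta/2$, and the proof of Theorem~\ref{ub} gives $\beta\le1/(\lambda m)+2/h$ with $h\ge\eta m/8$.

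For the lower bound, $t(y_I)$ is the mean of $y_I$ divided by $2\lambda$ and clipped to $[-1,1]$. So clipping does not change the limits $F_y$, and $\Delta=2$. Theorem~\ref{lb}(a) gives $\beta\ge1/(\eta m+1)$. Now take a private rank $r\in I_b$ and outputs whose sum over $I_b$ is $0$ or $-1$, and flip one negative output in $I_b$. Lemma~\ref{move} with $r'=r$ gives $\beta\ge\min\{1,1/(2\lambda m)\}$. Average the two bounds.
\end{proof}

Thus, when $\lambda m$ is large, an overlap of order $\lambda$ is what it takes to match the sensitivity $1/(\lambda m)$ of a single local classifier.

With fixed regions an outlier affects only the regions that contain it. One might hope to retain at least this property. The next result shows that this is impossible for symmetric methods with small overlap: a single outlier can act like an outlier in every region.

\begin{prp}[Influence is not local]\label{nonlocal}
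Assume \textbf{(K)} and \textbf{(L)}. Consider an input-based method with capacity $m$, overlap $\eta$ and $\beta<\Lambda/4$ whose predictor is invariant under permutations of the sample. Then
\[
\sup_{\D,\D'}\ \frac1n\sum_{i=1}^n\big|\fc{\D}(x_i)-\fc{\D'}(x_i)\big|\ \ge\ \Big(1-4\eta-\frac1n\Big)\frac{\Lambda}{2m},
\]
where the supremum is over tie-free neighbours.
\end{prp}

\begin{proof}
Take the pattern of Section~\ref{ranks}. Regions in which less than half of the ranks are private contain at most $\sum_bq_b\le2\eta n$ private ranks in total. So for at least $n-1-4\eta n$ ranks $r<n$, both $r$ and $r+1$ are private, and at least half of the region $I_b\ni r$ is private. For these ranks $r+1\in I_b$, since otherwise $c(r,r+1)\ge1/2$, contradicting (\ref{speed}).

Let $v_0<\dots<v_n$, and give $v_i$ the output $a\sigma_i$. Let $\D$ omit $v_0$ and let $\D'$ omit $v_n$. Up to a permutation, these samples are neighbours. Take the limit along increasing tuples and then let $a\to\infty$. For the ranks above, $\fc{\D}(v_r)-\fc{\D'}(v_r)$ tends to $\frac{\Lambda}{2n_b}\sum_{i\in I_b}(\sigma_i-\sigma_{i-1})$. The sign $\sigma_{\max I_b}$ occurs exactly once in this sum. For independent uniform signs, the expected absolute value is therefore at least $\Lambda/(2m)$. Sum over $r$ and choose the best signs.
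\end{proof}

\section{Robustness in terms of influence function and maxbias}\label{infl}

Let $S$ map distributions to bounded functions on $\X$. Its influence function at $P$ in the direction $Q$ is
\[
\IF(Q;S,P)=\lim_{\varepsilon\searrow0}\frac{S((1-\varepsilon)P+\varepsilon Q)-S(P)}\varepsilon,
\]
if the limit exists in the supremum norm. Hampel's definition is the case $Q=\delta_z$.

The bound of \citet{d19} for fixed regions is derived by contaminating each affected local distribution with the fraction $\varepsilon$. If $P$ itself is contaminated by $\varepsilon\delta_z$, a region of probability $p_b$ containing $z$ receives the fraction $\varepsilon/((1-\varepsilon)p_b+\varepsilon)$. Its local influence function then enters with a factor $1/p_b$, which is not bounded uniformly in $P$. Regions that adapt to $P$ keep this factor under control.

Let $\preceq$ be induced by a measurable injection $\X\to\R$, and put
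\[
s_P(x,u)=(1-u)P(X\prec x)+uP(X\preceq x).
\]
If $U$ is the uniform distribution on $[0,1]$, then $s_P$ has distribution $U$ under $P\otimes U$ \citep{ru09}. Let $0<2\gamma\le\alpha<1$, and define windows and ramps as in Section~\ref{upper} with $(n,m,h)$ replaced by $(1,\alpha,\gamma)$.

Fix $\zeta>1$. Let $G_b$ now be a non-decreasing $C^1$ function that rises from $0$ to $1$ on its ramp with slope at most $\zeta/\gamma$, and define $\phi_b$ as before. Let $\psi_b\le\zeta/\alpha$ be a unimodal $C^1$ probability density that vanishes outside $W_b$. We choose these densities so close to the uniform ones that $\frac12\int|\psi_b-\psi_{b+1}|\le\zeta(1-\gamma/\alpha)$. Define
\begin{gather*}
w_b^P(x)=\int_0^1\phi_b(s_P(x,u))\,du,\qquad v_b^P(x)=\int_0^1\psi_b(s_P(x,u))\,du,\\
dP_b=v_b^P\,dP,\qquad S(P)=\sum_bw_b^Pf_{P_b}.
\end{gather*}
Each $P_b$ is a probability measure. If $P^\X$ has no atoms, the regions $\{s_P\in W_b\}$ have probability $\alpha$ each, and their probabilities add up to at most $1+\gamma/(\alpha-\gamma)+\alpha$.

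\begin{thm}[Existence and upper bound]\label{if}
Let $P$ and $Q$ be arbitrary distributions.
\begin{itemize}
\item[(a)] $\|S(P)-S(Q)\|_\infty\le\zeta^2\Lambda\gamma^{-1}\dTV(P,Q)$. In particular, the maxbias at contamination level $\varepsilon$ is at most $\zeta^2\Lambda\varepsilon/\gamma$.
\item[(b)] Let $L(y,\cdot)$ be twice continuously differentiable with $\sup_{y,t}|L''(y,t)|<\infty$. Then $\IF(Q;S,P)$ exists, is bounded by $\zeta^2\Lambda/\gamma$, and equals
\[
\sum_b\dot w_b\,f_{P_b}-\sum_bw_b^P\,A_b^{-1}\!\int L'(y,f_{P_b}(x))\,k(\cdot,x)\,d\nu_b(x,y).
\]
Here $\dot w_b=\int_0^1\phi_b'(s_P)(s_Q-s_P)\,du$, the function $\dot v_b$ is defined in the same way with $\psi_b$, and
\[
\nu_b=v_b^P(Q-P)+\dot v_bP,\qquad
A_bg=2\lambda g+\int L''(y,f_{P_b}(x))\,g(x)\,k(\cdot,x)\,dP_b(x,y).
\]
\end{itemize}
\end{thm}

The terms with $\dot w_b$ and $\dot v_b$ describe the movement of the weights and of the local distributions. They have no counterpart for fixed regions.

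\begin{proof}
(a) Let $\epsilon=\dTV(P,Q)$. For an interval $V=\,]a,a']\subset[0,1]$, let $P^V$ be the projection to $\X\times\Y$ of the restriction of $P\otimes U$ to $\{s_P\in V\}$. Define $Q^V$ likewise. Both measures have mass $a'-a$.

The functions $s_P$ and $s_Q$ are non-decreasing in the lexicographic order of $(x,u)$, so all their sublevel sets are nested. Under $(P\wedge Q)\otimes U$, the set $\{s_P\le a'\}\cap\{s_Q\le a'\}$ therefore has mass at least $a'-\epsilon$, and $\{s_P\le a\}\cup\{s_Q\le a\}$ has mass at most $a$. Thus $P^V$ and $Q^V$ dominate a common measure of mass at least $a'-a-\epsilon$, and $|P^V(A)-Q^V(A)|\le\epsilon$ for all $A$.

By unimodality the sets $\{\psi_b>t\}$ are intervals, whose endpoints carry no mass, and $P_b=\int_0^{\zeta/\alpha}P^{\{\psi_b>t\}}\,dt$. Hence $\dTV(P_b,Q_b)\le\zeta\epsilon/\alpha$. Moreover, $\dTV(P_b,P_{b+1})\le\zeta(1-\gamma/\alpha)$ and $|s_P-s_Q|\le\epsilon$. The decomposition (\ref{tele}) and Proposition~\ref{basic} give
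\[
\|S(P)-S(Q)\|_\infty\le\Lambda\epsilon\Big(\frac\zeta\alpha+\frac{\zeta^2}\gamma\Big(1-\frac\gamma\alpha\Big)\Big)\le\frac{\zeta^2\Lambda\epsilon}\gamma .
\]

(b) Let $P^\varepsilon=P+\varepsilon(Q-P)$. Then $s_{P^\varepsilon}=s_P+\varepsilon(s_Q-s_P)$. Since $\phi_b'$ and $\psi_b'$ are uniformly continuous, $w_b^{P^\varepsilon}=w_b^P+\varepsilon\dot w_b+o(\varepsilon)$ uniformly, and $P_b^\varepsilon=P_b+\varepsilon\nu_b+o(\varepsilon)$ in total variation. By Proposition~\ref{basic}, $g_\varepsilon=f_{P_b^\varepsilon}-f_{P_b}$ is $O(\varepsilon)$ in $H$.

Every SVM satisfies $2\lambda f_R+\int L'(y,f_R(x))k(\cdot,x)\,dR=0$. Subtract these equations for $R=P_b^\varepsilon$ and $R=P_b$, and expand $L'$. Dominated convergence gives
\[
A_bg_\varepsilon+\varepsilon\int L'(y,f_{P_b}(x))\,k(\cdot,x)\,d\nu_b=o(\varepsilon)\quad\text{in }H.
\]
The bounded self-adjoint operator $A_b\ge2\lambda$ is invertible, so $g_\varepsilon/\varepsilon$ converges in $H$ and hence uniformly. The product rule gives the formula, and (a) gives the bound.
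\end{proof}

For regions of probability $\alpha$ and an overlap $\eta$ with $2\alpha\le\eta<1$ we may take $\gamma=\eta\alpha/4$. The bound is then of order $\Lambda/(\eta\alpha)$. Under \textbf{(L)} this order cannot be improved.

\begin{cor}\label{iflb}
Assume \textbf{(K)} and $\Delta>0$. Let $S$ be continuous along segments of distributions, and suppose that $\IF(\delta_z;S,P)$ exists and is bounded by $\Gamma$ for all $P$ and $z$. Suppose that, on tie-free samples of size $n$, the operator $S$ is the composed predictor of an input-based method with capacity $(\alpha+o(1))n$ and overlap $\eta+o(1)$, where $0<\alpha<1$ and $0\le\eta<1$. Then $\eta>0$ and $\Gamma\ge\Delta/(4\eta\alpha)$.
\end{cor}

\begin{proof}
For $P^\varepsilon=(1-\varepsilon)P+\varepsilon\delta_z$, the continuous curve $\varepsilon\mapsto S(P^\varepsilon)$ has the right derivative $\IF(\delta_z;S,P^\varepsilon)/(1-\varepsilon)$. Hence $\|S(P^{1/n})-S(P)\|_\infty\le\Gamma/(n-1)$. Taking for $P$ the empirical distribution of the $n-1$ common observations of two neighbours gives $\beta\le2\Gamma/(n-1)$. Apply Theorem~\ref{lb}(a) and let $n\to\infty$.
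\end{proof}

The proof of Theorem~\ref{lb}(a) evaluates only local SVMs whose outputs are all equal, and their limits do not depend on how the observations are weighted. The corollary therefore also covers weighted local samples such as those in Theorem~\ref{if}.

\section{Summary}\label{sum}

Once the regions are treated as part of the learning method, the robustness of a localized SVM is governed by their overlap. For input-based methods and symmetric Lipschitz regression losses, the optimal sensitivity is asymptotically $1+1/\min\{\eta,1\}$ times that of a single local SVM. Partitions have a sensitivity that does not decay with the sample size. The optimum is attained by sorting the inputs and blending overlapping windows, and the robustness guarantees for this method need no knowledge of the distribution.

The lower bounds are distribution-free statements: the unfavourable samples and distributions depend on the method. For output-dependent methods with convex regions we have found the optimal order but not the constant. Output-dependent methods with arbitrary regions are not covered.

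\begin{thebibliography}{99}

\bibitem[Alon et~al.(2019)]{almm19}
Alon, N., Livni, R., Malliaris, M., \& Moran, S. (2019). Private PAC learning implies finite Littlestone dimension. In \emph{Proceedings of the 51st ACM Symposium on Theory of Computing}. arXiv:1806.00949.

\bibitem[Bousquet and Elisseeff(2002)]{be02}
Bousquet, O., \& Elisseeff, A. (2002). Stability and generalization. \emph{Journal of Machine Learning Research}, 2, 499--526.

\bibitem[Chakraborty et~al.(2026)]{clb26}
Chakraborty, A., Luo, Y., \& Barber, R.~F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.

\bibitem[Chang et~al.(2010)]{chang10}
Chang, F., Guo, C.-Y., Lin, X.-R., \& Lu, C.-J. (2010). Tree decomposition for large-scale SVM problems. \emph{Journal of Machine Learning Research}, 11, 2935--2972.

\bibitem[Christmann et~al.(2009)]{cvs09}
Christmann, A., Van Messem, A., \& Steinwart, I. (2009). On consistency and robustness properties of support vector machines for heavy-tailed distributions. \emph{Statistics and Its Interface}, 2, 311--327.

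\bibitem[Cortes and Vapnik(1995)]{cv95}
Cortes, C., \& Vapnik, V. (1995). Support-vector networks. \emph{Machine Learning}, 20, 273--297.

\bibitem[Devroye et~al.(1996)]{dgl96}
Devroye, L., Gy\"orfi, L., \& Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.

\bibitem[Dumpert(2019)]{d19}
Dumpert, F. (2019). Quantitative robustness of localized support vector machines. arXiv:1903.01334.

\bibitem[Dumpert and Christmann(2018)]{dc18}
Dumpert, F., \& Christmann, A. (2018). Universal consistency and robustness of localized support vector machines. \emph{Neurocomputing}, 315, 96--106.

\bibitem[Hampel(1974)]{h74}
Hampel, F.~R. (1974). The influence curve and its role in robust estimation. \emph{Journal of the American Statistical Association}, 69, 383--393.

\bibitem[K\"ohler(2024)]{k24}
K\"ohler, H. (2024). $L_p$- and risk consistency of localized SVMs. \emph{Neurocomputing}, 598, 128060.

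\bibitem[K\"ohler and Christmann(2022)]{kc22}
K\"ohler, H., \& Christmann, A. (2022). Total stability of SVMs and localized SVMs. \emph{Journal of Machine Learning Research}, 23(100), 1--41.

\bibitem[Liu et~al.(2004)]{liu04}
Liu, T., Moore, A.~W., Gray, A., \& Yang, K. (2004). An investigation of practical approximate nearest neighbor algorithms. In \emph{Advances in Neural Information Processing Systems 17}.

\bibitem[Meister and Steinwart(2016)]{ms16}
Meister, M., \& Steinwart, I. (2016). Optimal learning rates for localized SVMs. \emph{Journal of Machine Learning Research}, 17(194), 1--44.

\bibitem[Ramsey(1930)]{r30}
Ramsey, F.~P. (1930). On a problem of formal logic. \emph{Proceedings of the London Mathematical Society (2)}, 30, 264--286.

\bibitem[R\"uschendorf(2009)]{ru09}
R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{Journal of Statistical Planning and Inference}, 139, 3921--3927.

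\bibitem[Steinwart and Christmann(2008)]{sc08}
Steinwart, I., \& Christmann, A. (2008). \emph{Support Vector Machines}. Springer.

\end{thebibliography}

\end{document}
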